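# Characterization of the Finite Logics to which Propositional Merging Extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of merging within a given language, i.e., how to combine conflicting belief bases into one base of the same language. Rational merging is described by the IC postulates of Konieczny and Pino Pérez (2002), and Schwind and Inoue (2016) asked whether logic programs can satisfy them. In this paper the question is studied for all finite logics closed under conjunction. We prove that some propositional IC merging operator extends to such a logic if and only if the logic is *connected*, a condition on a graph formed by its complete bases. For logics with a negation, connectedness characterizes the existence of any IC merging operator at all. This stronger equivalence fails in general: the logic of one attribute with $n\geq 3$ values is disconnected and has no IC merging operator for $n=3,4$, yet it has one for all large $n$. We give two applications. First, a single distance-based IC merging operator stays within every propositional fragment that contains the literals and is closed under conjunction. Second, a language of rules that contains all facts and constraints, and is closed under substitution of atoms, admits IC merging exactly when it has choice rules up to strong equivalence. Thus generalized logic programs can be merged rationally, while disjunctive and normal ones cannot.

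## 1 Introduction

Belief merging is needed when several sources of equal standing supply conflicting information. Konieczny and Pino Pérez (2002) described how it should behave in propositional logic through the *IC postulates*. In applications, however, beliefs are often written in a restricted or nonclassical language, such as Horn clauses or logic programs, and the result is expected in the same language. One then has to know whether the postulates can be satisfied at all.

For revision this difficulty does not arise. The drastic operator is rational in any logic closed under conjunction, and general studies have focused on representation (Delgrande et al. 2018; Falakh et al. 2021). For contraction it does arise, and Flouris et al. (2004) characterized the logics in which the AGM postulates are satisfiable.

For merging, to our knowledge, the question has only been examined for particular languages. Creignou et al. (2016) adapted the usual operators to propositional fragments, at the price of several postulates. Haret et al. (2017) found fully rational operators for the Horn fragment. Delgrande et al. (2009; 2013) transferred the postulates to logic programs by means of SE models, and Schwind and Inoue (2016) left open whether any operator on programs satisfies them all.

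Our starting point is Schwind and Inoue's view of logic program revision as an *extension* of propositional revision: a propositional operator selects the classical models of the result, and the remaining information is handled separately. This view makes sense in any finite logic, once the strongest consistent bases are taken as the classical models.

In this paper we characterize the finite logics to which some propositional IC merging operator extends. Call two classical models adjacent when the logic expresses their disjunction, in a sense made precise below. An extension exists if and only if the classical models of every base form a connected graph. The benefits of this characterization are that:

(i) it replaces a condition on infinitely many profiles by a finite condition on the language, and supplies an operator whenever the condition holds;

(ii) for logics with a negation, it decides whether the IC postulates are satisfiable, with no assumption on the form of the operator;

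(iii) it covers all conjunction-closed propositional fragments containing the literals, and it answers Schwind and Inoue's question.

We do not characterize the satisfiability of the postulates in every finite logic. Indeed, we show that some disconnected logics have IC merging operators, which then extend no propositional one.

The next section recalls the IC postulates. Section 3 gives background on logic programs and defines extensions. Section 4 contains the main result and compares it with earlier work. Section 5 considers operators that need not be extensions, and Section 6 treats logic programs. Section 7 concludes. Proofs are given in an appendix.

## 2 Belief merging in finite logics

### 2.1 Formal preliminaries

Since the postulates make syntax irrelevant, we identify a base with its set of models.

**Definition 1 (Finite logic).** A *finite logic* is a family $\mathcal L$ of subsets of a finite set $W$ that contains $\emptyset$ and $W$ and is closed under intersection. Its members are called *bases*. A base is *consistent* if it is non-empty.

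Inclusion stands for entailment and intersection for conjunction. We write $K\vee K'$ for the least base that includes $K$ and $K'$; it may be larger than $K\cup K'$. A *profile* is a non-empty finite multiset of consistent bases, and $\sqcup$ is multiset union.

**Definition 2 (IC merging operator).** An *IC merging operator* for $\mathcal L$ associates with every base $\mu$ and profile $E$ a base $\Delta_\mu(E)$, such that for all bases $\mu,\nu$, consistent bases $K,K'$ and profiles $E,F$:

- **(IC0)** $\Delta_\mu(E)\subseteq\mu$;
- **(IC1)** if $\mu\neq\emptyset$, then $\Delta_\mu(E)\neq\emptyset$;
- **(IC2)** if $\mu\cap\bigcap E\neq\emptyset$, then $\Delta_\mu(E)=\mu\cap\bigcap E$;
- **(IC4)** if $K,K'\subseteq\mu$, then $\Delta_\mu(K,K')$ meets $K$ if and only if it meets $K'$;
- **(IC5)** $\Delta_\mu(E)\cap\Delta_\mu(F)\subseteq\Delta_\mu(E\sqcup F)$;
- **(IC6)** if $\Delta_\mu(E)\cap\Delta_\mu(F)\neq\emptyset$, then $\Delta_\mu(E\sqcup F)\subseteq\Delta_\mu(E)\cap\Delta_\mu(F)$;
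- **(IC7)** $\Delta_\mu(E)\cap\nu\subseteq\Delta_{\mu\cap\nu}(E)$;
- **(IC8)** if $\Delta_\mu(E)\cap\nu\neq\emptyset$, then $\Delta_{\mu\cap\nu}(E)\subseteq\Delta_\mu(E)\cap\nu$.

Postulate (IC3), irrelevance of syntax, is built into the notation.

### 2.2 Propositional merging operators

A *propositional IC merging operator* over a finite set $\Omega$ is an IC merging operator for the logic of all subsets of $\Omega$. We denote such operators by $\nabla$.

**Definition 3 (Distance-based operator).** A *pseudo-distance* on $\Omega$ is a symmetric map $d:\Omega^2\to\mathbb R_{\geq0}$ that vanishes exactly on the diagonal. Put $d(x,S)=\min_{y\in S}d(x,y)$. The operator $\nabla^d$ selects, as $\nabla^d_M(E)$, the elements $x\in M$ of least *cost* $\sum_{S\in E}d(x,S)$.

**Theorem 1 (Konieczny and Pino Pérez 2002).** *For every pseudo-distance $d$, $\nabla^d$ is a propositional IC merging operator.*

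This holds for any finite $\Omega$. Only (IC4) is not immediate, and it follows because an element of $S'$ closest to $x\in S$ costs no more than $x$ in the profile $(S,S')$.

## 3 Extensions of propositional merging

### 3.1 Preliminaries on logic programming

Let $\mathcal A$ be a finite non-empty set of atoms. A *generalized logic program* (GLP) is a finite set of rules
$$H^+;\,{\sim}H^-\leftarrow B^+,\,{\sim}B^-\qquad(H^+,H^-,B^+,B^-\subseteq\mathcal A).$$
It is *disjunctive* (a DLP) if $H^-=\emptyset$ in every rule, and *normal* (an NLP) if moreover $|H^+|\leq1$. A *constraint* is a rule with an empty head, written $\bot$. A *fact* is a rule $p\leftarrow\top$, and a *choice rule* is a rule $p;{\sim}p\leftarrow\top$.

The reduct $P^Y$ consists of the rules $H^+\leftarrow B^+$ obtained from the rules of $P$ with $H^-\subseteq Y$ and $B^-\cap Y=\emptyset$. A pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$ is an *SE model* of $P$ if $Y\models P$ and $X\models P^Y$. Two programs are strongly equivalent exactly when they have the same SE models (Turner 2003).

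We have $SE(P\cup Q)=SE(P)\cap SE(Q)$. Hence GLPs, DLPs and NLPs each form a finite logic, in which Definition 2 gives the IC postulates over SE models.

### 3.2 Classical models and extensions

**Definition 4 (Complete base, classical model).** A base is *complete* if it is minimal among the consistent bases. From now on $\Omega$ denotes the set of complete bases of $\mathcal L$. The *classical models* of a base $K$ are the elements of $[K]=\{a\in\Omega\mid a\subseteq K\}$.

Clearly $[K\cap K']=[K]\cap[K']$, and $K$ is consistent if and only if $[K]\neq\emptyset$. A complete base that meets $K$ is included in $K$. We write $[E]$ for the multiset of the sets $[K]$ with $K\in E$.

For GLPs, DLPs and NLPs the complete bases are the sets $\{(Y,Y)\}$, so classical models have their usual meaning.

**Definition 5 (Extension).** Let $\nabla$ be a propositional IC merging operator over $\Omega$. An *extension* of $\nabla$ to $\mathcal L$ is an IC merging operator $\Delta$ for $\mathcal L$ such that
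$$[\Delta_\mu(E)]=\nabla_{[\mu]}([E])\quad\text{for all }\mu,E.$$

For a propositional fragment containing the literals, $\nabla$ has an extension exactly when it maps inputs from the fragment to results in the fragment.

In general a base is not determined by its classical models. The next notion singles out bases that carry no further information.

**Definition 6 (Plain base).** A base $D$ is *plain* if any two bases included in $D$ with the same classical models are equal.

The empty base and the complete bases are plain, and so is every base included in a plain one. The following construction is modeled on the brave revision operators of Schwind and Inoue.

**Proposition 1.** *Let $\nabla$ be a propositional IC merging operator over $\Omega$. Suppose that whenever $\mu\cap\bigcap E=\emptyset$, there is a plain base $D$ with $[D]=\nabla_{[\mu]}([E])$. Then $\nabla$ has an extension to $\mathcal L$, which returns $D$ in this case and $\mu\cap\bigcap E$ otherwise.*

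## 4 Characterization of the logics admitting an extension

### 4.1 Characterization result

We now introduce the structure on which the characterization rests.

**Definition 7 (Connected logic).** Two distinct complete bases $a,b$ are *adjacent* if the only bases included in $a\vee b$ are $\emptyset$, $a$, $b$ and $a\vee b$. A base $K$ is *connected* if any two elements of $[K]$ are joined by a path of adjacent elements of $[K]$. A logic is *connected* if all its bases are.

Equivalently, $a$ and $b$ are adjacent when $a\vee b$ is plain and $[a\vee b]=\{a,b\}$.

**Definition 8 (Deadlock).** A base $\mu$ is a *deadlock* if $[\mu]$ can be partitioned into two non-empty *camps* $A,B$ such that any $a\in A$ and $b\in B$ are non-adjacent and satisfy $a\vee b=\mu$.

Within a deadlock, a result that accommodates one member of each camp cannot exclude anything.

**Example 1.** In Horn logic, two distinct interpretations are adjacent exactly when one includes the other. Two incomparable models $Y,Z$ of a Horn formula are joined through its model $Y\cap Z$. So Horn logic is connected.

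**Example 2.** Over one atom $p$, the NLPs define five bases: $\emptyset$, $W$, and
$$a=SE(\bot\leftarrow p)=\{(\emptyset,\emptyset)\},\qquad b=SE(p\leftarrow\top)=\{(p,p)\},$$
$$\nu=SE(\bot\leftarrow{\sim}p)=\{(\emptyset,p),(p,p)\}.$$
Here $a\vee b=W$ includes $\nu$, so $W$ is a deadlock. The GLPs define one more base, $a\cup b=SE(p;{\sim}p\leftarrow\top)$, which makes $a$ and $b$ adjacent.

**Example 3.** The *flat logic* $\mathcal F_n$ describes an attribute with $n$ possible values, which is either known or unknown. Its bases are $\emptyset$, $W=\{1,\dots,n\}$ and the singletons. For $n\geq3$, $W$ is a deadlock. Likewise, in the logic of linear equations over a finite field with $q\geq3$ elements, every line is a deadlock with $q$ classical models.

We can now state the main result.

**Proposition 2.** *For every finite logic $\mathcal L$, the following are equivalent:*

1. *some propositional IC merging operator has an extension to $\mathcal L$;*
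2. *some distance-based operator $\nabla^d$ has an extension to $\mathcal L$;*
3. *$\mathcal L$ is connected;*
4. *$\mathcal L$ has no deadlock.*

The construction of $d$ is explicit. Connectedness allows us to number the unordered pairs of complete bases by distinct positive integers $r(a,b)$ so that

$(\ast)$ for distinct non-adjacent $a,b$, some $c\in[a\vee b]\setminus\{a,b\}$ satisfies $r(a,c)<r(a,b)$ and $r(c,b)<r(a,b)$.

We then put $d(a,b)=\pi^{r(a,b)}$ for $a\neq b$. Since $\pi$ is transcendental, at most two models tie when the input is inconsistent. Since $\pi>2$, two tied models that are not adjacent both lose to the compromise $c$.

The converse cannot use a distance, because condition 1 allows any IC merging operator. We show from the postulates alone that every partition of a set of models is crossed by a pair whose merging yields exactly that pair.

**Example 4.** In Horn logic over $\{p,q\}$, merge the formulae $p$ and $q$ under the constraint $\neg p\vee\neg q$. The Hamming distance selects the models $p$ and $q$, which is not a Horn result (Creignou et al. 2016). Now number the pairs
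$$\{\emptyset,p\},\ \{\emptyset,q\},\ \{p,pq\},\ \{q,pq\},\ \{\emptyset,pq\},\ \{p,q\}$$
from 1 to 6, which satisfies $(\ast)$. The models $\emptyset$, $p$, $q$ of the constraint cost $\pi+\pi^2$, $\pi^3$, $\pi^4$. The result is the Horn formula $\neg p\wedge\neg q$.

For fragments containing the literals, the numbering need not depend on the fragment.

**Proposition 3.** *Over any finite set of atoms, there is a distance-based IC merging operator whose result is always equivalent to the conjunction of the constraint, some members of the profile and some literals. It therefore restricts to an IC merging operator for every fragment that contains the literals and is closed under conjunction.*

This covers, among others, the Horn, dual Horn, Krom, affine and $k$-CNF fragments.

### 4.2 Comparison with other existing works

Creignou et al. (2016) start from a standard operator and refine its result when it leaves the fragment. For the operators they consider, they show that no refinement satisfies (IC6) or (IC8) in the Horn or Krom fragment. All their characterizable fragments express the literals, so Proposition 3 provides each of them with an operator satisfying every postulate.

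Haret et al. (2017) give a representation theorem for Horn merging under strengthened postulates, together with concrete operators. The idea of designing the operator so that its results stay in the fragment is theirs, and so is the existence result for Horn logic. Proposition 2 determines all finite logics for which a propositional operator can be designed in this way.

Two ingredients have counterparts in other areas. Requiring closed sets to induce connected subgraphs is the defining axiom of graph convexities (Duchet 1988). The crossing pair in our converse is an analogue, without distances, of the fact that the Gabriel graph of a point set is connected (Matula and Sokal 1980).

## 5 Merging operators that need not be extensions

Proposition 2 leaves open the possibility that a disconnected logic has an IC merging operator of another kind. Many deadlocks exclude this as well.

**Proposition 4.** *Let $\mu$ be a deadlock of a finite logic $\mathcal L$. If each of its two camps is the set of classical models of a base, or if $\mu$ has at most four classical models, then $\mathcal L$ has no IC merging operator.*

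For instance, linear equations over the fields with three or four elements cannot be merged rationally. By Proposition 3, those over the two-element field can.

Say that $\mathcal L$ *has a negation* if for every base $K$ there is a greatest base $\neg K$ disjoint from $K$. Intersecting the bases $\neg c$ for $c\in\Omega\setminus\{a,b\}$ then shows that $[a\vee b]=\{a,b\}$. Every deadlock has the form $a\vee b$, so Propositions 2 and 4 give:

**Corollary 1.** *Let $\mathcal L$ be a finite logic in which $|[a\vee b]|\leq4$ for all complete bases $a,b$. Then $\mathcal L$ has an IC merging operator if and only if it is connected. In particular, a finite logic with a negation has one if and only if any two distinct complete bases are adjacent.*

One might expect every deadlock to rule out merging. This fails already for flat logics.

**Proposition 5.** *For $n\geq3$, no propositional IC merging operator has an extension to $\mathcal F_n$. The logic $\mathcal F_n$ has no IC merging operator if $n\in\{3,4\}$, but it has one if $n=63$ or $n\geq3723$.*

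In the operators we construct, any two sources that report different values are merged into a third value. No distance achieves this, since a closest pair has no better compromise. Instead we compare values by local distances that do not fit together into a global one. Thus Proposition 2 would be false for arbitrary IC merging operators, and Corollary 1 needs some hypothesis on the logic.

## 6 The case of generalized, disjunctive and normal logic programs

**Definition 9 (Rule language).** A *rule language* is a set $\mathcal R$ of rules over $\mathcal A$ that contains all facts and all constraints and is closed under substitution of atoms for atoms. Its logic $\mathcal L_{\mathcal R}$ consists of the sets $SE(P)$ with $P\subseteq\mathcal R$.

Constraints give these logics a negation, so only adjacency matters. It comes down to one syntactic feature.

**Proposition 6.** *For every rule language $\mathcal R$, the following are equivalent:*

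1. *$\mathcal L_{\mathcal R}$ has an IC merging operator;*
2. *for every atom $p$, some rule of $\mathcal R$ is strongly equivalent to $p;{\sim}p\leftarrow\top$;*
3. *every propositional IC merging operator has an extension to $\mathcal L_{\mathcal R}$.*

For a DLP $P$ we have $P^{\{p\}}\subseteq P^{\emptyset}$. So if $(\emptyset,\emptyset)$ and $(p,p)$ are SE models of $P$, then $(\emptyset,p)$ is one too, and condition 2 fails. This answers the question of Schwind and Inoue.

**Corollary 2.** *Over any finite non-empty set of atoms, there are IC merging operators for GLPs, and for NLPs with choice rules added. There is none for DLPs and none for NLPs.*

**Example 5.** In the NLP logic of Example 2, merge $\{\bot\leftarrow p\}$ with $\{p\leftarrow\top\}$. Without a constraint, fairness (IC4) forces the result to be the empty program. Now impose $\bot\leftarrow{\sim}p$. By (IC7) the result is this constraint alone, which has no answer set. By (IC2) and (IC6) it is the fact $p\leftarrow\top$, a contradiction. Among GLPs the first result can be $p;{\sim}p\leftarrow\top$, and the two requirements agree.

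## 7 Conclusion

We characterized the finite logics to which some propositional IC merging operator extends: they are the connected ones, and a sum of pseudo-distances always suffices. For finite logics with a negation, the same condition decides whether the IC postulates are satisfiable. Merging thus separates languages that revision does not. Normal, disjunctive and generalized programs can all be revised rationally, but among rule languages only those with choice rules can be merged rationally.

The operators built for Proposition 2 establish existence, but they depend on an arbitrary numbering and keep at most two classical models when the input is inconsistent. It would be useful to know which connected logics have operators invariant under renaming. It also remains to determine which disconnected logics outside the scope of Proposition 4 have IC merging operators.

## Appendix: Proofs of Propositions

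***Proposition 1.*** *If the results of $\nabla$ on inconsistent inputs are the classical models of plain bases, then $\nabla$ has an extension.*

*Proof.* If $D$ is plain and $[D]\subseteq[K]$, then $D\cap K$ and $D$ have the same classical models, so $D\subseteq K$. In particular, two plain bases with the same classical models are equal. Hence the operator $\Delta$ of the statement is well defined and satisfies (IC0).

Postulate (IC2) holds by definition. Since $\nabla$ also satisfies it, $[\Delta_\mu(E)]=\nabla_{[\mu]}([E])$ in all cases. This gives (IC1) and (IC4).

(IC5, IC6) Suppose $X=\Delta_\mu(E)\cap\Delta_\mu(F)$ is consistent, and let $Y=\Delta_\mu(E\sqcup F)$. The postulates for $\nabla$ give $[X]=[Y]$. If $\mu\cap\bigcap E$ and $\mu\cap\bigcap F$ are both consistent, then $X=\mu\cap\bigcap(E\sqcup F)=Y$. Otherwise $X$ and $Y$ are both plain, so again $X=Y$.

(IC7, IC8) Suppose $X=\Delta_\mu(E)\cap\nu$ is consistent, and let $Y=\Delta_{\mu\cap\nu}(E)$. Again $[X]=[Y]$. If $\mu\cap\bigcap E$ is consistent, then $X=\mu\cap\nu\cap\bigcap E=Y$. Otherwise both are plain, and so they are equal. ∎

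The proof of Proposition 2 uses three lemmas.

**Lemma 1.** *Let $r$ number the two-element subsets of a finite set $\Omega$ by distinct positive integers, and let $d(x,y)=\pi^{r(x,y)}$ for $x\neq y$. Suppose $M\neq\emptyset$ and $M\cap\bigcap E=\emptyset$. Then $\nabla^d_M(E)$ has one or two elements. If it has two, $a$ and $b$, then no $c\in M\setminus\{a,b\}$ satisfies both of the following:*

- *$c$ belongs to every member of $E$ that contains $a$ and $b$;*
- *$r(a,c)<r(a,b)$ and $r(c,b)<r(a,b)$.*

*Proof.* Let $x\in M$. For each $S\in E$ with $x\notin S$, take the pair $\{x,y\}$ with $y\in S$ that has the least number. Let $\Pi(x)$ be the multiset of these pairs. It is non-empty, all its pairs contain $x$, and the cost of $x$ is $\sum_{e\in\Pi(x)}\pi^{r(e)}$.

Since $\pi$ is transcendental and $r$ is injective, elements of equal cost have equal multisets. So if $a\neq b$ both have least cost, then $\Pi(a)=\Pi(b)$ consists of $m\geq1$ copies of $\{a,b\}$, and no third element of $M$ has this cost.

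It follows that $m$ members of $E$ contain $b$ but not $a$, that $m$ members contain $a$ but not $b$, and that all others contain both. An element $c$ as in the statement would cost at most
$$m\,d(c,b)+m\,d(c,a)\leq 2m\,\pi^{r(a,b)-1}<m\,\pi^{r(a,b)}.$$
The right-hand side is the cost of $a$, a contradiction. ∎

**Lemma 2.** *Let $\nabla$ be any propositional IC merging operator over $\Omega$, and let $A,B\subseteq\Omega$ be disjoint and non-empty. There are $a\in A$ and $b\in B$ with $\nabla_{A\cup B}(\{a\},\{b\})=\{a,b\}$.*

*Proof.* Within profiles we write $x$ for $\{x\}$. As in Konieczny and Pino Pérez (2002), put $x\leq_E y$ when $x\in\nabla_{\{x,y\}}(E)$. This relation is total by (IC0) and (IC1). Its strict part is written $<_E$. We use four properties.

(a) If $x\in\nabla_M(E)$ and $y\in M$, then $x\leq_E y$; moreover $y\leq_E x$ if and only if $y\in\nabla_M(E)$. This follows from (IC7) and (IC8). It implies transitivity: if $x\leq_E y\leq_E z$, then the non-empty set $\nabla_{\{x,y,z\}}(E)$ must contain $x$.

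(b) If $x\in S$, then $x\leq_S y$, strictly if $y\notin S$. This follows from (IC2).

(c) If $x\leq_E y$ and $x\leq_F y$, then $x\leq_{E\sqcup F}y$, strictly if one of the premises is strict. This follows from (IC5) and (IC6).

(d) If $x\notin S$, then $\nabla_{\{x\}\cup S}(x,S)$ contains $x$ and meets $S$, by (IC0), (IC1) and (IC4). Hence $x\leq_{x,S}y$ for all $y\in S$.

Choose $a\in\nabla_A(B)$. By (d), choose $b\in B\cap\nabla_{\{a\}\cup B}(a,B)$. By (a),
$$b\leq_{a,B}y\quad\text{for all }y\in\{a\}\cup B.\tag{1}$$
We show that $b<_{a,b}c$ for every $c\in(A\cup B)\setminus\{a,b\}$.

*Case 1: $c\in B$.* We have $c\leq_B b$. If $c<_a b$, then (c) gives $c<_{a,B}b$, contrary to (1). So $b\leq_a c$. Together with $b<_b c$, this gives $b<_{a,b}c$.

*Case 2: $c\in A$.* We have $a\leq_B c$ by the choice of $a$, and $a<_a c$. So $a<_{a,B}c$, and then $b<_{a,B}c$ by (1). By (d), $b\leq_{b,c}c$. Hence (c) gives
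$$b<_{a,b,c,B}c.$$
On the other hand, (d) gives $c\leq_{c,B}b$. If we had $c\leq_{a,b}b$, then (c) would give $c\leq_{a,b,c,B}b$, a contradiction. So $b<_{a,b}c$.

By (a), $\nabla_{A\cup B}(a,b)\subseteq\{a,b\}$. Equality follows from (IC1) and (IC4). ∎

**Lemma 3.** *Let $\Delta$ be any IC merging operator for $\mathcal L$, and let $a\neq b$ be complete bases. If $[\Delta_\mu(a,b)]=\{a,b\}$ for some $\mu$, then $a$ and $b$ are adjacent.*

*Proof.* We have $a\vee b\subseteq\Delta_\mu(a,b)\subseteq\mu$, so $[a\vee b]=\{a,b\}$. Let $\nu\subseteq a\vee b$ be a base. If $[\nu]=\emptyset$ then $\nu=\emptyset$, and if $[\nu]=\{a,b\}$ then $\nu=a\vee b$.

Suppose $[\nu]=\{a\}$. By (IC7), $\nu\subseteq\Delta_\nu(a,b)$. By (IC2), $\Delta_\nu(a)=a$. The base $\Delta_\nu(b)$ is consistent and included in $\nu$, so it includes $a$. Then (IC6) gives $\Delta_\nu(a,b)\subseteq a$, whence $\nu=a$. The case $[\nu]=\{b\}$ is symmetric. ∎

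***Proposition 2.*** *For a finite logic, the following are equivalent: (1) some propositional IC merging operator extends to it; (2) some $\nabla^d$ does; (3) it is connected; (4) it has no deadlock.*

*Proof.* (2 ⇒ 1) This follows from Theorem 1.

(1 ⇒ 3) Let $\Delta$ extend $\nabla$, let $\mu$ be a base, and partition $[\mu]$ into non-empty sets $A,B$. By Lemma 2 there are $a\in A$ and $b\in B$ with
$$[\Delta_\mu(a,b)]=\nabla_{[\mu]}(\{a\},\{b\})=\{a,b\}.$$
By Lemma 3 they are adjacent. Every partition of $[\mu]$ is thus crossed by an adjacent pair, so $\mu$ is connected.

(3 ⇒ 2) For distinct $a,b\in\Omega$, let $\lambda(a,b)$ be the length of a shortest path from $a$ to $b$ within $[a\vee b]$. Number the pairs by distinct positive integers $r(a,b)$, following the lexicographic order of $(|a\vee b|,\lambda(a,b))$ and breaking ties arbitrarily.

We check $(\ast)$. If $a,b$ are not adjacent, let $c$ be an inner vertex of such a shortest path. Then $a\vee c\subseteq a\vee b$. Either this inclusion is proper, or it is an equality and $\lambda(a,c)<\lambda(a,b)$. In both cases $r(a,c)<r(a,b)$. Symmetrically, $r(c,b)<r(a,b)$.

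Let $d$ be as in Lemma 1, and suppose $\mu\cap\bigcap E=\emptyset$. Then $T=\nabla^d_{[\mu]}([E])$ has at most two elements. If $|T|\leq1$, it is the set of classical models of the empty base or of a complete base, both of which are plain.

Suppose $T=\{a,b\}$ with $a\neq b$. Every $c\in[a\vee b]$ is a classical model of every base that includes $a$ and $b$. This applies to $\mu$ and to the members of $E$ including both. So Lemma 1 and $(\ast)$ force $a,b$ to be adjacent, and $T$ is the set of classical models of the plain base $a\vee b$. Proposition 1 now provides the extension.

(3 ⇔ 4) A deadlock is not connected, as no adjacent pair crosses its camps. Conversely, let $\mu$ be minimal among the bases that are not connected. Let $A$ be a connected component of $[\mu]$ and $B=[\mu]\setminus A$. Any $a\in A$ and $b\in B$ are non-adjacent, and no path joins them within $[a\vee b]\subseteq[\mu]$. By minimality, $a\vee b=\mu$. So $\mu$ is a deadlock. ∎

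***Proposition 3.*** *Some distance-based operator always returns a conjunction of the constraint, members of the profile and literals.*

*Proof.* Number the pairs of interpretations in order of Hamming distance, breaking ties arbitrarily, and take $d$ as in Lemma 1. The claim is clear if the constraint $\mu$ is inconsistent, or is consistent with the profile.

Otherwise the result has a set $T$ of one or two models. Let $\varphi$ be the conjunction of $\mu$ with all members of the profile and all literals that are true throughout $T$. If $|T|=1$, the literals ensure that $T$ is the set of models of $\varphi$.

If $T=\{a,b\}$, a further model $c$ of $\varphi$ would agree with $a$ and $b$ wherever they agree. Its Hamming distance to each would then be smaller than the distance between $a$ and $b$, contrary to Lemma 1. ∎

***Proposition 4.*** *A deadlock excludes every IC merging operator if its camps are sets of classical models of bases, or if it has at most four classical models.*

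*Proof.* Let $A,B$ be the camps of $\mu$. Suppose $\Delta$ is an IC merging operator, and write $f(E)=\Delta_\mu(E)$. A value of $f$ with a classical model in each camp equals $\mu$.

*First part.* Let $A=[K]$ and $B=[K']$. Intersecting with $\mu$, we may assume $K,K'\subseteq\mu$. The base $f(K,K')$ meets $K$ or $K'$. By (IC4) it meets both, so it equals $\mu$. By (IC7), and then (IC2) and (IC6),
$$K\subseteq\Delta_K(K,K')\subseteq\Delta_K(K').$$
Let $a\in A$. By (IC2) and (IC6), $\Delta_K(a,K')\subseteq a$. Then (IC7) gives $f(a,K')\cap K\subseteq a$. Hence $f(a,K')$ meets $a$ or $K'$. By (IC4) it meets both, so it equals $\mu$, and therefore $K=a$.

Symmetrically, $K'$ is a complete base $b$. So $[f(a,b)]=\{a,b\}$, and Lemma 3 makes $a,b$ adjacent, a contradiction.

*Second part.* The case $|[\mu]|=2$ falls under the first part, so let $|[\mu]|\in\{3,4\}$. For distinct $x,y,z\in[\mu]$, say that the pair $\{x,y\}$ *claims* the triple $\{x,y,z\}$ if $z\subseteq f(x,y)$. In that case $f(x,y,z)=z$ by (IC2), (IC5) and (IC6). So each triple is claimed by at most one pair.

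If $\{x,y\}$ claims nothing, then $[f(x,y)]=\{x,y\}$ by (IC1) and (IC4), and $x,y$ are adjacent by Lemma 3. So every pair crossing the camps claims a triple.

*Case 1: three classical models.* There are two crossing pairs and only one triple, a contradiction.

*Case 2: two camps of size two.* The four crossing pairs claim all four triples. Each camp is therefore an adjacent pair, and the first part applies.

*Case 3: camps $\{o\}$ and $\{x,y,z\}$.* Each of the three crossing pairs claims exactly one of the three triples containing $o$. After renaming,
$$y\subseteq f(o,x),\qquad z\subseteq f(o,y),\qquad x\subseteq f(o,z).$$
At most one of the remaining pairs claims a triple. By cyclic symmetry we may assume that $\{y,z\}$ and $\{z,x\}$ claim nothing. Then $y\subseteq f(o,x)\cap f(y,z)$, so (IC6) gives $f(o,x,y,z)\subseteq f(o,x)$. By (IC5),
$$z\subseteq f(o,y)\cap f(z,x)\subseteq f(o,x,y,z).$$
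Thus $z\subseteq f(o,x)$, and $\{o,x\}$ claims two triples, a contradiction. ∎

***Proposition 5.*** *For $n\geq3$, $\mathcal F_n$ admits no extension. It has no IC merging operator for $n=3,4$, and has one for $n=63$ and for $n\geq3723$.*

*Proof.* The negative statements follow from Example 3 and Propositions 2 and 4. We prove the positive one in four steps.

*Step 1: a graph.* We need a connected graph $G$ on $W=\{1,\dots,n\}$ such that:

- (G1) no four vertices are pairwise neighbors;
- (G2) two distinct vertices that are not neighbors have at most two common neighbors;
- (G3) some injective map $\tau$ assigns to each edge a triangle containing it.

The Conway–Smith graph is a connected graph on 63 vertices in which the neighbors of every vertex induce a Petersen graph. It is distance-regular with intersection array $\{10,6,4,1;1,2,6,10\}$ (Hall 1980; Brouwer et al. 1989). In particular, vertices at distance two have exactly two common neighbors, which gives (G2).

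The Petersen graph has no triangle, which gives (G1). It is also 3-regular, so every edge lies in three triangles. The bipartite incidence graph between edges and triangles is therefore 3-regular and has a perfect matching, which gives (G3).

The three properties are preserved when two graphs are glued along one vertex or one edge. Indeed, every clique lies in one of the two parts. Non-neighbors in the same part gain no common neighbor, and vertices in different parts have common neighbors only among the glued vertices. For a shared edge we keep either value of $\tau$. So $G$ exists for $n=63+61i+62j$ with $i,j\geq0$, and this includes every $n\geq63+60\cdot61=3723$.

*Step 2: pairwise comparisons.* We compare vertices by sums over the sources, in the manner of the balance rules of Pivato (2013). Here $E$ ranges over non-empty finite multisets of vertices.

Number the pairs of distinct non-neighbors by distinct positive integers $r$, in order of their distance in $G$. Let $C_E(u)$ be the sum of $\pi^{r(u,k)}$ over the members $k$ of $E$ that are neither $u$ nor neighbors of $u$.

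In a triangle $t$, give a side $e$ the length $\ell_t(e)=3$ if $t=\tau(e)$, and $\ell_t(e)=1$ otherwise. Put $\ell_t(u,u)=0$. For an edge $e$, a vertex $k\in e$ and a triangle $t\supseteq e\cup\{u\}$, put
$$\delta_e(u,k)=\ell_t(u,k)/\ell_t(e).$$
This does not depend on $t$: either $u\notin e$ and $t$ is unique, or $u\in e$ and the value is 0 for $u=k$ and 1 otherwise.

For $u\neq v$, define $g_{uv}(k)$ as follows.

- If $u,v$ are neighbors and some triangle $t$ contains $u,v,k$, then
$$g_{uv}(k)=\frac{\ell_t(u,k)-\ell_t(v,k)}{\ell_t(u,v)}.$$
In particular $g_{uv}(u)=-1$ and $g_{uv}(v)=1$, whichever $t$ is used.
- If $u,v$ are not neighbors, their common neighbors form an edge $e$, and $k\in e$, then $g_{uv}(k)=\delta_e(u,k)-\delta_e(v,k)$.
- Otherwise $g_{uv}(k)=0$.

Say that $u$ *beats* $v$ in $E$ if the first non-zero entry of
$$\Big(C_E(u)-C_E(v),\ \sum_{k\in E}g_{uv}(k),\ u-v\Big)$$
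is negative. Since $g_{vu}=-g_{uv}$, exactly one of $u,v$ beats the other. The first two entries are additive in $E$, so if $u$ beats $v$ in $E$ and in $F$, it does so in $E\sqcup F$.

*Step 3: some vertex beats all others.* Let $S$ be the set of vertices occurring in $E$. If $S=\{k\}$, then $k$ beats its non-neighbors on the first entry and its neighbors on the second. So assume $|S|\geq2$.

Let $T$ be the set of minimizers of $C_E$. Its elements beat all other vertices, so it suffices to find a winner within $T$. This is immediate if $|T|\leq2$. If the minimum of $C_E$ is positive, the transcendence argument of Lemma 1 gives $|T|\leq2$. So assume that the minimum is zero and $|T|\geq3$.

Every element of $T$ is then equal to, or a neighbor of, every element of $S$. By (G2) the elements of $S$ are pairwise neighbors. By (G1) there are two cases.

- *$S$ is a triangle $t$.* Then $T=t$ by (G1). Put $s(u)=\sum_{k\in E}\ell_t(u,k)$. For distinct $u,v\in T$ we have $\sum_{k\in E}g_{uv}(k)=(s(u)-s(v))/\ell_t(u,v)$.
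- *$S$ is an edge $e$.* Then $T$ consists of $e$ and the vertices forming a triangle with $e$. Put $s(u)=\sum_{k\in E}\delta_e(u,k)$, and let $u,v\in T$ be distinct. If both lie outside $e$, they are not neighbors by (G1), and their common neighbors form $e$ by (G2). So $\sum_{k\in E}g_{uv}(k)=s(u)-s(v)$. Otherwise $e\cup\{u,v\}$ lies in a triangle $t$, and the sum equals $(s(u)-s(v))\,\ell_t(e)/\ell_t(u,v)$.

In both cases the second entry has the sign of $s(u)-s(v)$. So the smallest vertex among the minimizers of $s$ on $T$ beats all others.

*Step 4: the operator.* Let $f(E)$ be the unique vertex beating all others in $E$. It satisfies:

- (α) $f(k,\dots,k)=k$;
- (β) if $f(E)=f(F)$, then $f(E\sqcup F)=f(E)$;
- (γ) $f(a,b)\notin\{a,b\}$ for $a\neq b$.

Properties (α) and (β) follow from Steps 3 and 2. For (γ), suppose first that $a,b$ are not neighbors. The second vertex of a shortest path from $a$ to $b$ then beats both on the first entry.

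If $a,b$ are neighbors, let $\tau(\{a,b\})=\{a,b,c\}$. Then $C_{(a,b)}$ vanishes at $a$, $b$ and $c$. As $\tau$ is injective, the two sides at $c$ have length 1, so $g_{ca}(a)+g_{ca}(b)=1+(1-3)<0$. Hence $c$ beats $a$, and symmetrically it beats $b$.

Now put $\Delta_\mu(E)=\mu$ if $\mu\neq W$ or if all members of $E$ equal $W$. Otherwise put $\Delta_W(E)=\{f(E')\}$, where $E'$ lists the vertices of the singleton members of $E$.

Postulates (IC0), (IC1), (IC7) and (IC8) hold because every consistent base other than $W$ is a singleton. Property (α) gives (IC2), and (β) gives (IC5) and (IC6). Postulate (IC4) follows from (γ) for two distinct singletons, and from (IC2) in all other cases. ∎

***Proposition 6.*** *For a rule language, the following are equivalent: (1) it has an IC merging operator; (2) it has all choice rules up to strong equivalence; (3) every propositional IC merging operator extends to it.*

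*Proof.* The facts $p\leftarrow\top$ for $p\in Y$, together with the constraints $\bot\leftarrow p$ for $p\notin Y$, define $\{(Y,Y)\}$. Every consistent program has an SE model of the form $(Y,Y)$. So these singletons are the complete bases.

Let $c_Y$ be the constraint $\bot\leftarrow Y,{\sim}(\mathcal A\setminus Y)$. Its SE models are the pairs whose second component differs from $Y$.

(2 ⇒ 3) The SE models of $p;{\sim}p\leftarrow\top$ are the pairs $(X,Y)$ with $p\notin Y\setminus X$. Let $T$ be any set of interpretations. The choice rules for all atoms, with the constraints $c_Y$ for $Y\notin T$, define $\{(Y,Y)\mid Y\in T\}$. This base is plain, since each base included in it is the union of its classical models. Proposition 1 therefore applies to every $\nabla$.

(3 ⇒ 1) This follows from Theorem 1.

(1 ⇒ 2) Let $a=\{(\emptyset,\emptyset)\}$ and $b=\{(\mathcal A,\mathcal A)\}$. Let $\mu$ be defined by the constraints $c_Y$ with $Y\notin\{\emptyset,\mathcal A\}$. Then $[\mu]=\{a,b\}$, so (IC0), (IC1) and (IC4) give $[\Delta_\mu(a,b)]=\{a,b\}$. By Lemma 3, $a$ and $b$ are adjacent.

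Take $P\subseteq\mathcal R$ with $SE(P)=a\vee b$. The base $SE(P\cup\{c_\emptyset\})$ is included in $a\vee b$ and includes $b$ but not $a$, so it equals $b$. Since $(\emptyset,\mathcal A)$ is an SE model of $c_\emptyset$, it is not one of $P$. Hence some rule $\rho\in P$ has $(\emptyset,\emptyset)$ and $(\mathcal A,\mathcal A)$ as SE models, but not $(\emptyset,\mathcal A)$.

Let $\rho_p\in\mathcal R$ be obtained from $\rho$ by replacing every atom by $p$. For $Z\subseteq\mathcal A$, put $\hat Z=\mathcal A$ if $p\in Z$, and $\hat Z=\emptyset$ otherwise. Every atom has the same truth value in $\hat Z$ as $p$ has in $Z$. So $(X,Y)$ is an SE model of $\rho_p$ if and only if $(\hat X,\hat Y)$ is an SE model of $\rho$, that is, if and only if $p\notin Y\setminus X$. Thus $\rho_p$ is strongly equivalent to $p;{\sim}p\leftarrow\top$. ∎
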